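# The Margin of Validity of Robust t-Statistic Inference on Market Efficiency and Volatility Clustering in GARCH(1,1) Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibragimov, Pedersen and Skrobotov test correlations of powers of returns with a $t$-statistic in $q$ group estimates. Unless the innovations are symmetric, their justification needs a tail index $\zeta>2m$, where $m=1+s$ for signed powers $s$ and $m=2p$ for absolute powers $p$. We determine how far this condition can be relaxed. We consider GARCH(1,1) processes whose innovations have a density, powers $s\le1$ and $p\le2$ for which the correlations exist, and levels $\alpha\le0.083$.

The two-sided test remains asymptotically valid, with no symmetry assumption, for $0\le 2-\zeta/m\le c_0/K$. Here $c_0>0$ is an absolute constant, which we do not evaluate, and $K$ is an explicit quantity of order $\min\{q,\log(1/\alpha)\}$. The order of this margin cannot be improved. Whenever the correlation exists at $2-\zeta/m=2/K$, an ARCH(1) process with that tail index is rejected with limiting probability above $1.35\alpha$. The lower bound comes from an exact formula for one tail of Student's statistic in totally skewed stable samples of any size. It shows, for instance, that the 5% test of zero autocorrelation with eight groups has worst-case size above 14% at $\zeta=3$.

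## 1 Introduction

Financial returns $R_t$ are commonly described by three stylized facts (Cont, 2001):

(i) their linear autocorrelations are close to zero;

(ii) their magnitudes are positively autocorrelated;

(iii) their tails follow a power law, with an index $\zeta$ that often lies between 2 and 4.

Property (iii) undermines the usual tests of (i) and (ii). Ibragimov, Pedersen and Skrobotov (2020) [IPS, henceforth] therefore work with correlations of small powers of returns. Following Ibragimov and Müller (2010), they estimate a correlation in each of $q$ groups and compare the $t$-statistic of the estimates with a Student critical value.

Theorem 2.1 of IPS justifies this test when the group estimates are asymptotically normal. For GARCH processes this holds above a threshold: $\zeta>2(1+s)$ for signed powers $s$, and $\zeta>4p$ for absolute powers $p$. Below the threshold the limits are stable. Symmetric stable laws are scale mixtures of normals, for which the test is conservative (Bakirov and Székely, 2006; Pedersen, 2020). IPS regard an asymmetric stable limit as invalidating the test.

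The main contribution of this paper is to determine, up to a constant factor, how far below the threshold the two-sided test survives asymmetry in GARCH(1,1) models. The assumptions are those of Section 2.1, and the level is $\alpha\le0.083$.

Firstly, the test does survive. Let the limit have index of stability $2-\varepsilon$, and let $K\asymp\min\{q,\log(1/\alpha)\}$. Heavy tails lower the rejection probability by a relative amount of order at least $\varepsilon K$. Skewness cancels between the two tails to first order and can raise it only by $O(\varepsilon^2K^2)$. These estimates are uniform in $q$ and $\alpha$. At a given level, one margin therefore serves every number of groups.

Secondly, the margin is at most $2/K$, provided the correlation exists that far below the threshold. We construct ARCH(1) processes whose sample correlations have totally skewed limits, and we give an explicit lower bound on their rejection probabilities. The same bound shows that the one-sided test has no margin at all.

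Stable limits for GARCH autocorrelations go back to Davis and Mikosch (1998) and Mikosch and Stărică (2000). Logan et al. (1973) found the limit of Student's statistic as the number of heavy-tailed observations grows, and Matsui et al. (2026) study such limits under dependence. Frederiksen et al. (2026) and Egger et al. (2026) document the resulting size distortions and propose subsampling. Pinelis (2006) and Müller (2020) deal with asymmetry by changing the test. Our results concern the unmodified test with a finite number of groups. We know of no earlier proof that it is conservative for skewed stable limits, nor of the exact formula in Lemma 2.4.

The paper is organized as follows. Section 2 states the results, Section 3 evaluates the lower bound, and Section 4 applies it to the estimates of IPS. Section 5 concludes. All proofs are in the Appendix.

## 2 Inference on market (non-)efficiency and volatility clustering below the moment threshold

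### 2.1 Autocorrelations for transformed returns

Consider the process
$$R_t=\sigma_tZ_t,\qquad \sigma_{t+1}^2=\omega+(aZ_t^2+b)\sigma_t^2,\qquad \omega,a>0,\quad b\ge0 .$$

**Assumption G.** The $Z_t$ are i.i.d. with a Lebesgue density, mean zero and unit variance. For some $\zeta>0$, $E(aZ_t^2+b)^{\zeta/2}=1$ and $E|Z_t|^\zeta\log^+|Z_t|<\infty$.

Under Assumption G there is a stationary ergodic solution, and $P(\sigma_t>y)\sim C_0y^{-\zeta}$ with $C_0>0$ (Kesten, 1973; Goldie, 1991). Write $y^{\langle s\rangle}=|y|^s\operatorname{sign}(y)$. For a lag $h\ge1$ we treat the two measures of IPS.

**(E)** $\rho=\operatorname{Corr}(R_t,R_{t-h}^{\langle s\rangle})$, which equals zero here. We assume $0<s\le1$ and $\zeta>2$, and put $m=1+s$.

**(V)** $\rho=\operatorname{Corr}(|R_t|^p,|R_{t-h}|^p)$. We assume $0<p\le2$ and $\zeta>2p$, and put $m=2p$.

The conditions on $\zeta$ say only that the correlations exist. Define
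$$\kappa=\zeta/m>1,\qquad \varepsilon=2-\kappa .$$
The Gaussian theory of IPS covers $\kappa>2$. We study $1<\kappa\le2$.

### 2.2 Limit theory for sample dependence measures

Split a sample of size $T$ into $q\ge2$ consecutive groups of $n=\lfloor T/q\rfloor$ observations. Let $\hat\rho_j$ be the mean-corrected sample correlation in group $j$. For $|\beta|\le1$, let $S(\kappa,\beta)$ be the mean-zero stable law with characteristic function
$$\exp\{-\tfrac12|u|^\kappa(1-i\beta\tan(\pi\kappa/2)\operatorname{sign}u)\}.$$
Put $a_n=n^{1/\kappa}$ if $\kappa<2$, and $a_n=\sqrt{n\log n}$ if $\kappa=2$.

**Lemma 2.1.** *Under Assumption G, for (E) or (V) with $1<\kappa\le2$, there are $c>0$ and $\beta\in[-1,1]$ such that*
$$(n/a_n)(\hat\rho_j-\rho)_{j\le q}\to_d(cX_j)_{j\le q},\qquad X_j\ \text{i.i.d. } S(\kappa,\beta).$$

Results of this type are known. We give a proof because we need general powers, the case $\kappa=2$, non-degeneracy, and a formula for $\beta$. The formula lets us attain total skewness.

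**Lemma 2.2.** *For (E) or (V) with $h=1$, and every $\zeta$ allowed there with $\kappa<2$, there is an ARCH(1) process with bounded innovations that satisfies Assumption G with index $\zeta$ and has $\beta=1$. For (V) the innovations can be taken symmetric.*

**Example 2.1.** For (E) we take $a=1/9$ and $b=0$. The variable $Z_t/3$ is uniform on $[0,L]$ with probability $1/(1+3L^2)$, and uniform on $[-1/(3L),0]$ otherwise. The constant $L$ sets the tail index; $\zeta=3$ corresponds to $L\approx12$. Replacing $Z_t$ by $-Z_t$ leaves every $\hat\rho_j$ unchanged, so the rare large returns may be losses.

### 2.3 Robust inference

Let $t(y_1,\dots,y_q)=\sqrt q\,\bar y/s_y$ be Student's statistic, and put $t_\rho=t(\hat\rho_1-\rho,\dots,\hat\rho_q-\rho)$. Let $\bar F$ be the survival function of Student's law with $d=q-1$ degrees of freedom. The level $\alpha$ and the critical value $x$ are related by $2\bar F(x)=\alpha$. Put
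$$\alpha_0=2\Phi(-\sqrt3)=0.0832\ldots,\qquad K(y)=\frac{qy^2}{d+y^2},\qquad K=K(x),\qquad \tau=\cot\frac{\pi}{2\kappa}.$$
For $\alpha\le\alpha_0$, the ratio of $K$ to $\min\{q,\log(1/\alpha)\}$ lies between two positive absolute constants; see (S.4).

We use the following theorem of Bakirov and Székely (2006), which is Theorem 1 in Ibragimov and Müller (2010).

**(BS)** *If $\alpha\le\alpha_0$ and $X_1,\dots,X_q$ are independent centered normal variables with arbitrary positive variances, then $P(|t(X)|>x)\le\alpha$.*

By conditioning, the same holds for independent scale mixtures of normals. The next lemma goes beyond symmetric laws.

**Lemma 2.3.** *There is an absolute constant $c_0>0$ with the following property. Let $q\ge2$, $\alpha\le\alpha_0$, $|\beta|\le1$ and $0\le\varepsilon\le c_0/K$. If the $X_j$ are i.i.d. $S(\kappa,\beta)$, then*
$$P(|t(X)|>x)\le\alpha(1-c_0\varepsilon K).$$

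The function $\bar F$ extends analytically to $\operatorname{Re}z>0$. Let $U$ be uniform on the sphere $\{u\in\mathbb R^q:\sum u_j=0,\ \sum u_j^2=q\}$.

**Lemma 2.4.** *Let $1<\kappa<2$ and $q\ge2$, and let the $X_j$ be i.i.d. $S(\kappa,1)$. The equation $\sum_j(z+iU_j)^\kappa=0$ has exactly one root $z(U)$ with positive real part. For every $x>0$,*
$$P(t(X)<-x)=\frac2\kappa\,E\operatorname{Re}\bar F\big(x\,z(U)\big).\tag{1}$$
*If $\varepsilon K(\tau x)\le2$, then*
$$P(t(X)<-x)\ge\frac2\kappa\,\bar F(\tau x).\tag{2}$$
*For $q=2$, (2) is an equality.*

The four lemmas give the main result.

**Theorem 2.1.** *Let $q\ge2$ and $\alpha\le\alpha_0$, and consider (E) or (V).*

*(a) If $0\le\varepsilon\le c_0/K$, then for every process satisfying Assumption G and every lag,*
$$\lim_{T\to\infty}P(|t_\rho|>x)\le\alpha(1-c_0\varepsilon K).$$

*(b) If $\varepsilon>0$ and $\varepsilon K(\tau x)\le2$, then the process of Lemma 2.2 satisfies, at lag one,*
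$$\lim_{T\to\infty}P(t_\rho<-x)\ge\frac2\kappa\,\bar F(\tau x).\tag{3}$$
*The condition $\varepsilon K(\tau x)\le2$ holds whenever $\varepsilon\le2/K$. If $\alpha\ge0.05$, it holds for all $\varepsilon\in(0,1)$.*

*(c) If $\varepsilon=2/K$ is allowed in (E) or (V), the right side of (3) exceeds $1.35\alpha$ at that value.*

For (V), and for (E) with $s=1$, every $\varepsilon\in[0,1)$ is allowed. In these cases the largest interval $[0,\varepsilon^*)$ on which the two-sided test is valid for all processes and lags satisfies
$$c_0/K\le\varepsilon^*\le2/K .$$
So a fixed level leaves a margin that is uniform in $q$, and a fixed $q$ leaves a margin that is uniform in the level. No margin is uniform in both.

**Remark 2.1.** The right side of (3) exceeds $\alpha/2$, because $\kappa<2$ and $\tau<1$. The one-sided test therefore over-rejects at tail indices arbitrarily close to the threshold.

**Remark 2.2.** In (E) one always has $\varepsilon<2s$. If $s\le c_0/(2K)$, part (a) covers the whole range $2<\zeta\le2(1+s)$ left open by the Gaussian theory. For such powers, the two-sided test of efficiency needs no moment beyond those defining the correlation.

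**Remark 2.3.** A margin persists under heterogeneity. Fix $q$ and $\alpha\le\alpha_0$. For all $\varepsilon$ below a positive constant depending only on $(q,\alpha)$, one has $P(|t(X)|>x)\le\alpha$ for independent mean-zero $\kappa$-stable observations with arbitrary, unequal scales and skewness parameters.

## 3 Size properties

Consider the two-sided 5% test of zero linear autocorrelation, that is, (E) with $s=h=1$. By (3), its worst-case asymptotic size at a tail index $\zeta\in(2,4)$ is at least
$$\frac4\zeta\,\bar F\Big(x\cot\frac\pi\zeta\Big).\tag{4}$$

**Table 1.** The lower bound (4), in percent, rounded down.

| | $\zeta=3.5$ | $\zeta=3$ | $\zeta=2.5$ |
|---|---|---|---|
| $q=4$ | 4.8 | 10.8 | 30.1 |
| $q=8$ | 5.7 | 14.2 | 37.3 |

The bound decreases in $\zeta$ and tends to one as $\zeta\downarrow2$. With eight groups, the condition $\zeta>4$ can thus be relaxed, but not as far as $3.5$.

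## 4 Illustration: Revisiting IPS

Table 2 of IPS reports tail index estimates for 20 stock indices, and eleven of them are below 3.5. At those values, the eight-group 5% test of linear autocorrelation is not valid over the class defined by Assumption G. This supports the decision of IPS to use smaller powers.

For the S&P 500 they report $\hat\zeta=3.26$ and a statistic of $-3.12$, whose two-sided Student $p$-value is 1.7%. Lemmas 2.2 and 2.4 apply at these values. They show that the worst-case asymptotic $p$-value over the class is at least 4%. This is a worst-case statement, and the innovations that produce it are very skewed.

## 5 Conclusion and suggestions for further research

In GARCH(1,1) models, the two-sided group $t$-test does not need asymptotic normality or symmetry. It tolerates a relative shortfall in the tail index of order $1/\min\{q,\log(1/\alpha)\}$, and in general no more. We have not evaluated $c_0$, so Theorem 2.1(a) does not certify a particular numerical tail index below the threshold. Finding the exact margin at the 5% level is a natural next problem. Another is whether (2) holds without its side condition.

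# Appendix

Auxiliary notation is local to each section unless it is explicitly reused.

## S.1 Proof of Lemma 2.1

Constants in this section may depend on the process. The telescoping in Step 2 follows an idea of Jakubowski, as developed by Bartkiewicz et al. (2011).

Let $\xi(y,y')=y'y^{\langle s\rangle}$ for (E), and $\xi(y,y')=|yy'|^p-\rho|y|^{2p}$ for (V). Both functions are positively homogeneous of degree $m$. Put
$$\xi_t=\xi(R_t,R_{t+h})-E\xi(R_0,R_h),\qquad S_k=\sum_{t=0}^{k-1}\xi_t,$$
$$M_t=\prod_{i=0}^{t-1}(aZ_i^2+b)^{1/2},\qquad H_k=\sum_{t=0}^{k-1}\xi(M_tZ_t,M_{t+h}Z_{t+h}).$$

**Step 1: coupling.** A superscript $v$ denotes the process started from $\sigma_0=v$. Then $|R_t^v-R_t^0|\le vM_t|Z_t|$ and $|R_t^0|\le|R_t|$. Since $m<\zeta$, the moment $EM_t^m$ decays geometrically.

For $\vartheta=s$ or $\vartheta=\min(p,1)$, and $\mathbf y,\Delta\in\mathbb R^2$,
$$|\xi(\mathbf y+\Delta)-\xi(\mathbf y)|\le C(|\Delta|^m+|\mathbf y|^{m-\vartheta}|\Delta|^\vartheta).$$
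Hölder's inequality gives, for some $\varrho<1$,
$$E|\xi_t^v-\xi_t^0|\le C\varrho^t(1+v^m).\tag{S.1}$$

In case (V), the same argument in $L^2$ shows that $|R_t|^p$ has geometrically decaying autocovariances. Its sample mean therefore has error $O_p(n^{-1/2})$. In case (E) the same holds for $R_t$, a square-integrable martingale difference.

The sample variances converge by the ergodic theorem. Hence $\hat\rho_j-\rho$ equals $c+o_p(1)$ times the group average of $\xi_t$, plus $O_p(n^{-1/2})$, where $c>0$. Since $a_n/\sqrt n\to\infty$, it suffices to treat the group sums of $\xi_t$.

**Step 2: characteristic functions.** For $0<u\le1/2$, let $L(u)=u^\kappa$ if $\kappa<2$, and $L(u)=u^2\log(1/u)$ if $\kappa=2$. If $W\ge0$ and $P(W>y)\le Cy^{-\kappa}$, integrating the tail gives
$$E\min(uyW,u^2y^2W^2)\le Cy^\kappa L(u),\qquad y\ge1.\tag{S.2}$$

We have $\sum_{t<k}|\xi_t|\le(1+\sigma_0^m)Y_k$, where $Y_k=C_k\prod_{i=0}^{k+h}(1+|Z_i|)^m\ge1$ and $EY_k^\kappa<\infty$. Also $S_k^v/v^m\to H_k$ as $v\to\infty$. Conditioning on the innovations and using dominated convergence,
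$$y^\kappa P(\pm S_k>y)\to C_0E(H_k)_\pm^\kappa .$$
Let $\phi_k(u)=Ee^{iuS_k}$. Since $ES_k=0$, it follows that $(\phi_k(u)-1)/L(u)\to\Lambda_k$ as $u\downarrow0$. Here $\Lambda_k=C_0\kappa\Gamma(-\kappa)E(-iH_k)^\kappa$ if $\kappa<2$, and $\Lambda_k=-C_0EH_k^2$ if $\kappa=2$.

For $h\le j\le k$, put $A=\xi_1+\dots+\xi_j$ and $B=\xi_{j+1}+\dots+\xi_k$. By stationarity,
$$(\phi_{k+1}-\phi_k)-(\phi_{j+1}-\phi_j)=E\big[(e^{iu\xi_0}-1)e^{iuA}(e^{iuB}-1)\big].\tag{S.3}$$
Let $B^*$ be $B$ recomputed with $\sigma_{h+1}$ replaced by an independent copy. Apply (S.1) conditionally on the past up to time $h$, and then (S.2) with $W=1+\sigma_{h+1}^m+|\xi_0|$. This shows that replacing $B$ by $B^*$ changes (S.3) by at most $C\varrho^jL(u)$.

Next, $(e^{iu\xi_0}-1)e^{iuA}$ differs from $iu\xi_0$ by at most $C\min(uD,u^2D^2)$, where $D=(1+\sigma_0^m)Y_{j+1}$. The term $iu\xi_0$ contributes nothing, because $\xi_0$ is centered and independent of $B^*$. The pair $(Y_{j+1},B^*)$ is independent of $\sigma_0$, so (S.2) bounds the remainder by
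$$CL(u)\,E\big[Y_{j+1}^\kappa|e^{iuB^*}-1|\big].$$
As $E|B^*|\le Ck$, this is $o(L(u))$ for fixed $j$, uniformly in $k\le\ell$, provided $\ell u\to0$.

Consequently $\Lambda_{k+1}-\Lambda_k$ converges to some $\Lambda$. Summing over $k$ gives
$$\frac{\phi_\ell(u)-1}{\ell L(u)}\to\Lambda\qquad\text{when }\ell\to\infty\text{ and }\ell u\to0 .$$

**Step 3: blocks.** Cut each group into blocks of length $\lfloor\sqrt n\rfloor$ and discard the incomplete block. In each block, drop the last $h$ terms and restart the volatility from an independent stationary copy. The block sums become i.i.d. By (S.1), the total error is $O(\sqrt n)=o(a_n)$ in $L^1$.

Step 2 now shows that the group sums divided by $a_n$ converge to i.i.d. variables. Their characteristic function at $u>0$ is $e^{\Lambda u^\kappa}$ if $\kappa<2$, and $e^{\Lambda u^2/2}$ if $\kappa=2$. For $\kappa<2$, the numbers $(\pm i)^\kappa$ are linearly independent over $\mathbb R$. Hence the limits
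$$c_\pm=\lim_k k^{-1}E(H_k)_\pm^\kappa$$
exist, and $\beta=(c_+-c_-)/(c_++c_-)$ provided the denominator is positive.

**Step 4: non-degeneracy.** It remains to prove $E|H_k|^\kappa\ge ck$ for large $k$. Let $H$ be the $L^1$ limit of $H_k$, and put $N_t=E(H\mid Z_0,\dots,Z_t)$. For $t\ge h$,
$$N_t-N_{t-1}=M_{t-h}^m\,g(Z_{t-h},\dots,Z_t)$$
with a fixed function $g$. Likewise, $N_k-H_k$ is $M_{k-h}^m$ times a fixed function of $Z_{k-h},\dots,Z_{k+h}$ with a finite moment of order $\kappa$. Since $EM_t^\zeta=1$, it is bounded in $L^\kappa$.

The function $g$ is not almost surely zero:

- For (E), $g=\xi(Z_0,M_hZ_h)$.
- For (V) with $b>0$, $g/M_1^{2p}$ is the sum of $(|Z_0|/M_1)^p(M_h/M_1)^p(|Z_h|^p-E|Z_h|^p)$ and a function of $Z_1,\dots,Z_h$. The ratio $|Z_0|/M_1$ is not constant.
- For (V) with $b=0$, given $Z_0,\dots,Z_{h-1}$, one has $N_h=k_0+k_1|Z_h|^p+k_2|Z_h|^{2p}$ with $k_1>0$. This is not constant.

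Use Doob's inequality, and then stop at the first passage of $M_t$ above a level. This gives
$$E|N_k|^\kappa\ge cE\max_{h\le t\le k}|N_t-N_{t-1}|^\kappa\ge c'E\max_{t\le k-h}M_t^\zeta .$$
Let $\tilde P$ be the law tilted by the martingale $M_t^\zeta$. Decompose according to the time of the maximum, and reverse the increments before that time:
$$E\max_{t\le k}M_t^\zeta\ge k\,\tilde P(M_i>1\text{ for all }i\ge1)\,P(M_i\le1\text{ for all }i\ge1).$$
Both probabilities are positive, since the random walk $\log M_t$ has positive drift under $\tilde P$ and negative drift under $P$. ∎

## S.2 Proof of Lemma 2.2

Take $b=0$ and write $A_t=\sqrt a\,Z_t$. Any bounded $A_t$ with a density, mean zero and $E|A_t|^\zeta=1$ defines a process satisfying Assumption G, with $a=EA_t^2$.

The variables $r_t=M_tZ_t$ obey $r_{t+1}=A_{t+1}|r_t|$. We find a continuous $V\ge0$ such that
$$\xi(r_t,r_{t+1})\ge V(r_{t+1})-V(r_t).$$
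Then $H_k\ge-V(Z_0)$, which is bounded. So $c_-=0$ and $\beta=1$.

*Case (E).* Let $L\ge1$ and $\delta=1/(3L)$. Let $A_t$ be uniform on $[0,L]$ with probability $\delta/(L+\delta)$, and uniform on $[-\delta,0]$ otherwise. Then $EA_t=0$, $EA_t^2=1/9$, and
$$E|A_t|^\zeta=\frac{\delta L^\zeta+L\delta^\zeta}{(1+\zeta)(L+\delta)}.$$
This is below one at $L=1$. It tends to infinity with $L$, because $\zeta>2$. Choose $L$ to make it equal to one.

Take $V(y)=L^{-s}y_+^{1+s}+2Ly_-^{1+s}$. By homogeneity we may assume $r_t=\pm1$ and $r_{t+1}=A\in[-\delta,L]$. There are four cases.

- If $r_t=1$ and $A\ge0$, then $A\ge V(A)$.
- If $r_t=1$ and $A<0$, then $|A|+V(A)\le\delta+\frac23\delta^s\le L^{-s}=V(1)$.
- If $r_t=-1$ and $A\ge0$, then $A+V(A)\le2L=V(-1)$.
- If $r_t=-1$ and $A<0$, then $V(A)\le V(-1)$ and $\xi\ge0$.

*Case (V).* Let $A_t$ be uniform on $[-L,L]$ with probability $\pi_L$, and uniform on $[-L^{-2},L^{-2}]$ otherwise. For large $L$, choose $\pi_L\le(1+\zeta)L^{-\zeta}$ so that $E|A_t|^\zeta=1$.

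We have $|R_{t+1}|^p=|A_{t+1}|^pg(|R_t|^p)$ with $g(y)=(\omega/a+y^{2/p})^{p/2}$. This function is 1-Lipschitz because $p\le2$. Since $\zeta>2p$, for large $L$,
$$\rho\le E|A_t|^p\le(1+\zeta)L^{p-\zeta}+L^{-2p}\le L^{-p}.$$
As $|r_{t+1}|\le L|r_t|$, the function $V(y)=L^{-p}|y|^{2p}$ has the required property. ∎

## S.3 Proof of Lemma 2.3

All constants in this section are absolute. We may assume $0<\varepsilon\le0.1$ and $\varepsilon K\le1$. Put $r=K/q=x^2/(d+x^2)$. Since $x\ge\sqrt3$, we have $K\ge3/2$.

With $S=\sum X_j$ and $Q=\sum X_j^2$, the event $|t|>x$ is $S^2>KQ$. Denote its probability by $\Pi$. Let $X_\beta(v)$ be the Lévy process with $X_\beta(1)\sim S(\kappa,\beta)$. By scale invariance we may take the observations distributed as $X_\beta(v)$, for any $v>0$.

**Step 1: Gaussian estimates.** Let $f$ be Student's density and $J(y)=f(y)(d+y^2)/(dy)$. Then $J'=-(1+y^{-2})f$. Thus $\bar F\le J$ on $(0,\infty)$, and $\bar F(x)\ge\frac34J(x)$. Also $J(x)=f(0)(1-r)^{d/2}/\sqrt{dr}$. Hence
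$$\alpha\asymp K^{-1/2}(1-r)^{d/2}.\tag{S.4}$$
Treating $r\le1/2$ and $r>1/2$ separately gives $K\asymp\min\{q,\log(1/\alpha)\}$.

Let $G(v)$ be the rejection probability for normal observations with variances $(v,1,\dots,1)$. We claim that
$$G(v)\le\alpha\min\{1,C(rv)^{-1/2}\}.\tag{S.5}$$
The first bound is (BS). For the second, let $S'$ and $Q'$ be the sums over the last $d$ observations. The values of $X_1$ that lead to rejection form an interval of length
$$\frac{2\sqrt K}{K-1}\,\big(S'^2-(K-1)Q'\big)_+^{1/2}.$$
The ratio $B=S'^2/(dQ')$ is independent of $Q'$. Its law is $\mathrm{Beta}(\frac12,\frac{d-1}2)$, or $B=1$ if $d=1$.

Put $y_0=(K-1)/d\ge r/3$. Bounding the factor $y^{-1/2}$ in the beta density by $y_0^{-1/2}$ gives
$$E(B-y_0)_+^{1/2}\le d^{-1}y_0^{-1/2}(1-y_0)^{d/2}.$$
Moreover $E\sqrt{dQ'}\le d$ and $1-y_0=(1-r)q/d$. The density of $X_1$ is at most $v^{-1/2}$, so (S.5) follows from (S.4).

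**Step 2: the first-order term.** Let $\Pi_1(v)$ be the rejection probability when one observation is the symmetric variable $X_0(v)$ and the others are $N(0,v)$. The variable $X_0(v)$ is normal with random variance $V_v$. Here $V$ is a subordinator whose Lévy measure has tail $2^{-\varepsilon/2}y^{-\kappa/2}/\Gamma(\varepsilon/2)$. This tail is at least $c\varepsilon/y$ for $y\ge1$.

By (S.5), $G\le\alpha/2$ on $[C_1/r,\infty)$ for some $C_1\ge1$. For $r\le v\le1$, a jump exceeding $C_1v/r$ occurs before time $v$ with probability at least $c\varepsilon r$. Since $\Pi_1(v)=EG(V_v/v)$,
$$q(\Pi_1(v)-\alpha)\le-c\varepsilon K\alpha,\qquad r\le v\le1 .$$
The lemma therefore follows once we show, for small $\varepsilon K$, that
$$|\Pi-\alpha-q(\Pi_1(v)-\alpha)|\le C(\varepsilon K)^2\alpha.\tag{S.6}$$
We prove (S.6) with $v=1$ when $r\ge\delta$, and with $v=r$ when $r<\delta$. The absolute constant $\delta\le1/40$ is chosen in Step 6.

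**Step 3: the case $r\ge\delta$.** Let $f_\beta$ be the density of $X_\beta(1)$, let $\phi$ be the standard normal density, and put $\Delta=f_\beta-\phi$. Then
$$|\Delta(y)|\le\frac{C\varepsilon}{1+y^2},\qquad |f_\beta+f_{-\beta}-2f_0|(y)\le\frac{C\varepsilon^2}{1+y^2},\qquad \int(1+|y|)|\Delta'|\,dy\le C\varepsilon.\tag{S.7}$$

To see this, regard the characteristic function as depending on the parameters $\kappa$ and $\nu=\beta\tan(\pi\kappa/2)=O(\varepsilon)$. Its derivatives of order at most two in these parameters are $C^1$ in $u$. Together with their first two $u$-derivatives, they are bounded by $C(1+|u|^{-1/4})e^{-|u|}$. Taylor's formula and Fourier inversion give the first two bounds. Plancherel's theorem gives $\int(1+y^2)^2\Delta'^2\le C\varepsilon^2$, and Cauchy–Schwarz then gives the third.

Expand $(\phi+\Delta)^{\otimes q}$ and integrate over the rejection region. The Cauchy law is a scale mixture of normals. So, by (S.7) and (BS), each term with $k$ factors $\Delta$ is at most $(C\varepsilon)^k\alpha$ in absolute value. As $q\le K/\delta$, the terms with $k\ge2$ sum to $O((\varepsilon K)^2\alpha)$.

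The rejection region is symmetric about the origin. In the terms with $k=1$, we may thus replace $\Delta$ by its even part, which is $f_0-\phi+O(\varepsilon^2/(1+y^2))$. One more application of (BS) proves (S.6).

**Step 4: a transform for the case $r<\delta$.** Let $y_+^{-1/2}$ be zero for $y\le0$. Integrating between the roots of the quadratic shows that
$$\mathbf 1\{S>\sqrt{KQ}\}=\frac{\sqrt K}{\pi}\int_0^\infty(2wS-w^2Q-K)_+^{-1/2}\,\frac{dw}w .$$
Put $g(y)=\exp\{\lambda(2wy-w^2y^2)\}$, where $\lambda=\mu+i\xi$. With $\mu_0=1/(2(1-r))$, choose
$$\mu=\log(1/w)\ \ (w<\tfrac12),\qquad \mu=\mu_0/w\ \ (\tfrac12\le w\le2),\qquad \mu=\tfrac14\ \ (w>2).$$
We have $\int_K^\infty(y-K)^{-1/2}e^{-\lambda y}dy=\sqrt{\pi/\lambda}\,e^{-\lambda K}$. For independent observations, Fourier inversion therefore gives
$$P(t>x)=\frac{\sqrt K}{2\pi^{3/2}}\int_0^\infty\!\!\int_{\mathbb R}\lambda^{-1/2}e^{-\lambda K}\prod_jEg(X_j)\,d\xi\,\frac{dw}w.\tag{S.8}$$
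The integrability needed here follows from (S.12) below.

Let $\Lambda=w|\lambda|$. For $k\le6$,
$$|g^{(k)}(y)|\le C\Lambda^k(1+|y|).\tag{S.9}$$
Indeed, $|g(y)|\le\min(e^{2\mu w|y|},e^\mu)\le C(1+|y|)$, by convexity and because $\min(w,1)e^\mu\le C$. With $z=wy-1$ and $|\lambda|\ge1/4$, we have $|g^{(k)}|\le C\Lambda^k(1+|z|)^k|g|$. Finally, $|g|\le e^{(1-z^2)/4}$ for $|z|>2$.

Write $\|\psi\|_k=\max_{j\le k}\sup_y|\psi^{(j)}(y)|/(1+|y|)$. The generator of $X_\beta$ is
$$(\mathcal L_0+\beta\mathcal A)\psi(y)=c_\kappa\int\big(\psi(y+z)-\psi(y)-z\psi'(y)\big)\frac{1+\beta\operatorname{sign}z}{|z|^{1+\kappa}}\,dz,$$
where $c_\kappa=\Gamma(1+\kappa)\sin(\pi\kappa/2)/(2\pi)=\varepsilon/2+O(\varepsilon^2)$. Split the integral at $|z|=1$ and use Taylor's formula. This gives
$$\|(\mathcal L_0-\tfrac12\partial^2)\psi\|_0+\|\mathcal A\psi\|_0\le C\varepsilon\|\psi\|_3,\qquad \|\mathcal A^2\psi\|_0\le C\varepsilon^2\|\psi\|_6 .$$
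First absolute moments are bounded up to time one. Interpolating between the stable and Gaussian semigroups, we obtain
$$|E\psi(X_\beta(v))-E\psi(N(0,v))|\le C\varepsilon v\|\psi\|_3,\qquad v\le1.\tag{S.10}$$

Let $\varphi_\beta=Eg(X_\beta(r))$ and $\chi_v=Eg(N(0,v))$. By (S.9) and (S.10),
$$|\varphi_\beta-\chi_r|\le C\varepsilon r(1+\Lambda)^3 .$$
Since $\partial_\beta^2\varphi_\beta=r^2E\mathcal A^2g(X_\beta(r))$, also
$$|\varphi_\beta+\varphi_{-\beta}-2\varphi_0|\le C\varepsilon^2r^2(1+\Lambda)^6 .$$
Put $\Psi=\max(|\varphi_\beta|,|\varphi_{-\beta}|,|\chi_r|)$, and note that $|\chi_r|\le C$. Taylor's formula for the $q$-th power yields
$$\big|\varphi_\beta^q+\varphi_{-\beta}^q-2\chi_r^q-2q\chi_r^{q-1}(\varphi_0-\chi_r)\big|\le C(\varepsilon K)^2(1+\Lambda)^6\Psi^{q-2}.$$
The probability $\Pi$ is the sum of (S.8) for $\beta$ and for $-\beta$. In view of (S.4), the estimate (S.6) follows from
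$$\int_0^\infty\!\!\int_{\mathbb R}|\lambda|^{-1/2}e^{-\mu K}(1+\Lambda)^6\Psi^{q-2}\,d\xi\,\frac{dw}w\le\frac CK(1-r)^{q/2}.\tag{S.11}$$

**Step 5: decay of $\Psi$.** We show that, for small $\varepsilon$ and all $\beta$,
$$\Psi\le(1+r\Lambda)^{-1/4}\qquad\text{when }\Lambda\ge2.\tag{S.12}$$
A Gaussian integral gives
$$\chi_v=(1+2\lambda w^2v)^{-1/2}\exp\Big\{\frac{2\lambda^2w^2v}{1+2\lambda w^2v}\Big\}.$$
With $D=|1+2\lambda w^2v|^2\ge1$ and $y=v\Lambda^2$, this becomes
$$-4\log|\chi_v|=\log D+\frac{8y-4\mu(D-1)}D .$$

Let $v\le r$ and $\Lambda\ge2$. If $w>2$, the right side is $\log D+(1+8y)/D-1\ge\log(1+8y)$. If $w\le2$, then $\mu w\le1$ and $|\lambda|\ge2\mu$. Hence
$$\mu(D-1)=4\mu^2w^2v+4\mu w^2vy\le(1+8r)y\le\tfrac32y,$$
and the right side is at least $\log D+2y/D\ge\log(1+2y)$. In both cases $|\chi_v|\le(1+2y)^{-1/4}$.

We now compare $\varphi_\beta$ with a suitable $\chi_v$.

*Suppose $r\Lambda^\kappa\le1$.* Take $v=r\Lambda^{-\varepsilon}$, so that $y=r\Lambda^\kappa$. Then $\Lambda X_\beta(r)$ has the law of $X_\beta(y)$. Applying (S.10) to $g(\cdot/\Lambda)$ gives $|\varphi_\beta-\chi_v|\le C\varepsilon y$.

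*Suppose $r\Lambda^\kappa>1$.* Take $v=\gamma^2$ with $\gamma=r^{1/\kappa}$, so that $y=(\gamma\Lambda)^2\ge r\Lambda^\kappa$. Then
$$\varphi_\beta-\chi_v=\int g(\gamma z)\Delta(z)\,dz .$$
Put $z_0=1/(w\gamma)$ and $\eta=y^{-1/4}/2$. By (S.7) and (S.9), the set $|1-z/z_0|\le\eta$ contributes at most $C\varepsilon\eta$. On its complement, integrate by parts using
$$\partial_z\,g(\gamma z)=2\lambda w\gamma(1-z/z_0)\,g(\gamma z).$$
By (S.7), the boundary terms and the resulting integrals are at most $C\varepsilon/(\gamma\Lambda\eta)$. Hence $|\varphi_\beta-\chi_v|\le C\varepsilon y^{-1/4}$.

In both cases $v\le r$ and $y\ge r\Lambda$. For small $\varepsilon$,
$$|\varphi_\beta|\le(1+2y)^{-1/4}+C\varepsilon\min(y,y^{-1/4})\le(1+y)^{-1/4}.$$
This proves (S.12).

For $\Lambda\le2$, the generator bounds give $\Psi\le1+Cr$. Since $r\le1/40$, we have $(q-2)/4\ge q/5$, and Bernoulli's inequality gives $(1+r\Lambda)^{q/5}\ge(1+\Lambda/40)^{8K}$. Thus, for all $w$ and $\xi$,
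$$\Psi^{q-2}\le C^K(1+\Lambda)^{-8K}.\tag{S.13}$$

**Step 6: proof of (S.11).** Put $\underline w=\min(w,1)$, so that $e^{-\mu}\le2\underline w$. By (S.13) and $K\ge3/2$, the integrand in (S.11) is at most
$$\Big(\frac{C\underline w^{1/3}}{1+\Lambda}\Big)^K\frac{\underline w}{|\xi|^{1/2}(1+w|\xi|)}.$$
The last factor is integrable against $d\xi\,dw/w$.

Let $\mathcal K=\{1/M\le w\le M,\ |\xi|\le M^2\}$. Outside $\mathcal K$, either $w<1/M$ or $\Lambda\ge M/4$. Fix $M$ so large that the first factor is at most $e^{-K}$ there. The complement of $\mathcal K$ then contributes at most $Ce^{-K}\le C'K^{-1}(1-r)^{q/2}$.

On $\mathcal K$, the quantities $\mu$, $\Lambda$ and $|\lambda|^{-1}$ are bounded. Now choose $\delta$ so small that, on $\mathcal K$, $|\chi_r|\ge1/2$ and
$$\log|\chi_r(\mu+i\xi)|\le\log\chi_r(\mu)-cr\xi^2 .$$
This is possible because $\partial_\lambda^2\log\chi_r=4w^2r+O(r^2)$ and $|\chi_r|$ is even in $\xi$. Since $\varepsilon K\le1$, we also have $\Psi^{q-2}\le C|\chi_r|^q$ on $\mathcal K$.

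Put $\theta=2\mu w^2r/(1+2\mu w^2r)$. Concavity of the logarithm gives
$$\log\chi_r(\mu)-\mu r=\mu(\theta-r)+\tfrac12\log(1-\theta)\le\tfrac12\log(1-r)+(\theta-r)(\mu-\mu_0).$$
In each of the three ranges defining $\mu$, one has on $\mathcal K$
$$(\theta-r)(\mu-\mu_0)=\frac{r(\mu w^2-\mu_0)(\mu-\mu_0)}{\mu_0(1+2\mu w^2r)}\le-cr(w-1)^2 .$$
So the integrand on $\mathcal K$ is at most $C(1-r)^{q/2}\exp\{-cK((w-1)^2+\xi^2)\}$. Integrating proves (S.11), and with it the lemma. ∎

## S.4 Proof of Lemma 2.4

Changing sign and scale, we may assume $Ee^{\lambda X_j}=e^{\lambda^\kappa}$ for $\operatorname{Re}\lambda\ge0$. We then study $P(t>x)$. All powers are principal.

**Step 1: the root.** Let $W$ be a nonconstant real random variable with finite support, and put $H(z)=E(z+iW)^\kappa$. On the imaginary axis,
$$\operatorname{Re}H(iy)=\cos(\pi\kappa/2)\,E|y+W|^\kappa<0 .$$
At infinity, $H(z)\sim z^\kappa$. Around the boundary of a large right half-disc, the argument of $H$ therefore increases by $2\pi$. So $H$ has exactly one zero in $\operatorname{Re}z>0$, and this zero is simple.

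For nonzero $u\in\mathbb R^q$ with $\sum u_j=0$, apply this to the empirical law of the $u_j$. The root $z(u)$ is continuous and positively homogeneous of degree one.

**Step 2: the formula.** This step is a Fourier version of the first-passage identity of Kendall (1957). It also applies when $\kappa=2$.

Let $S=\sum X_j$, and now write $H(z)=\sum_j(z+iu_j)^\kappa$. For $v>0$, the complex measure
$$E\big[e^{iv^{1/\kappa}\langle u,X\rangle};\ v^{1/\kappa}S\in ds\big]$$
has Fourier transform $e^{vH(iy)}$. Its density at $s=1$ is
$$p_v=\frac1{2\pi i}\int_{i\mathbb R}e^{-z}e^{vH(z)}\,dz .$$
The substitution $s=v^{-1/\kappa}$ gives
$$\int_0^\infty p_v\,\frac{dv}v=\kappa\,E\big[e^{i\langle u,X\rangle/S};\ S>0\big].$$

Bend the ends of the contour slightly to the right, keeping $\operatorname{Re}H\le-c(1+|z|^\kappa)$ on it and $z(u)$ to its right. Integration by parts gives $p_v/v=(2\pi i)^{-1}\int e^{-z}H'e^{vH}dz$. By Fubini's theorem and the residue theorem,
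$$\kappa\,E\big[e^{i\langle u,X\rangle/S};\ S>0\big]=-\frac1{2\pi i}\int e^{-z}\frac{H'(z)}{H(z)}\,dz=e^{-z(u)} .$$

Let $Y=(X_j-\bar X)_{j\le q}/S$. The event $t>x$ is $\{S>0,\ \|Y\|<\sqrt{d/q}/x\}$. The transform $e^{-z(u)}$ decays exponentially, so we may invert it on the $d$-dimensional space $\sum u_j=0$. In polar coordinates this gives
$$P(t>x)=\kappa^{-1}EJ_x(z(U)),\qquad J_x(z)=C_q\int_0^\infty B_x(\varrho)e^{-\varrho z}\varrho^{d-1}\,d\varrho .$$
Here $B_x$ is the radial Fourier transform of the indicator of the ball.

The function $J_x$ is analytic on $\operatorname{Re}z>0$ and does not depend on $\kappa$. For $\kappa=2$ we have $z(U)=1$, so $J_x(1)=2\bar F(x)$. For real $z>0$, scaling gives $J_x(z)=J_{xz}(1)$. Hence $J_x(z)=2\bar F(xz)$ on the whole half-plane, which proves (1).

**Step 3: roots of two-point laws.** Put $k=\kappa/(2-\kappa)>1$ and $\theta_0=\pi/(2k)=\pi/\kappa-\pi/2$. We shall show that $z(U)$ lies in
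$$\mathcal D=\{\varrho e^{i\theta}:\ |\theta|<\theta_0,\ 0<\varrho\le\tau(\cos k\theta)^{1/k}\}.$$

Let $W_\ell$, $\ell\in\mathbb R$, take the values $e^\ell$ and $-e^{-\ell}$, with mean zero. Its variance is one. Put $w=\ell+i\pi/2$. The root $z_\ell$ of $W_\ell$ satisfies $(z_\ell+e^w)/(z_\ell+e^{-w})=e^{2w/\kappa}$. Therefore
$$z_\ell=1/\Omega(w),\qquad \Omega(w)=\frac{\sinh(w/\kappa)}{\sinh(w-w/\kappa)}.$$
In particular, $z_0=\tau$, $z_{-\ell}=\bar z_\ell$, and $\arg z_\ell\to\mp\theta_0$ as $\ell\to\pm\infty$. For $q=2$ we have $z(U)=\tau$, which gives equality in (2).

On the half-strip $\{\operatorname{Re}w>0,\ 0<\operatorname{Im}w<\pi\}$, both hyperbolic sines have positive imaginary part. So $\arg\Omega$ is bounded and harmonic there. It vanishes on the lower and left edges. On the upper edge, the numerator has argument in $[\pi/2,\pi/2+\theta_0]$ and the denominator has argument in $[\pi/2-\theta_0,\pi/2]$. Hence $0\le\arg\Omega\le\pi/k$ throughout.

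The map $w\mapsto\cosh w$ sends the half-strip conformally onto the upper half-plane. Define $\Theta$ by $\Theta(\cosh w)=\Omega(w)^k$. Then $\Theta$ is analytic with $\operatorname{Im}\Theta\ge0$, and it has real continuous boundary values on $(-1,\infty)$. Its Nevanlinna representation is
$$\Theta(z)=\Theta(0)+c_1z+\int_{(-\infty,-1]}\Big(\frac1{y-z}-\frac1y\Big)\nu(dy),$$
with $c_1\ge0$ and $\nu$ a positive measure. It follows that $\operatorname{Re}\Theta\ge\Theta(0)=\tau^{-k}$ on the positive imaginary axis. Since $\cosh(\ell+i\pi/2)=i\sinh\ell$, we get $z_\ell\in\mathcal D$ for all $\ell$.

**Step 4: two-point laws are extremal.** We use a Chebyshev-system argument in the manner of Karlin and Studden (1966).

Let $W$ have finite support, mean zero, unit variance and root $z$, and suppose $|\arg z|<\theta_0$. Choose $\ell$ with $\arg z_\ell=\arg z$. Put $V=(W+\operatorname{Im}z)/\operatorname{Re}z$, and define $V_\ell$ likewise from $W_\ell$ and $z_\ell$. Then
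$$E(1+iV)^\kappa=E(1+iV_\ell)^\kappa=0,\qquad EV=EV_\ell,\qquad \operatorname{Var}V=(\operatorname{Re}z)^{-2}.$$

For complex $A\ne0$, the function $\operatorname{Re}(A(1+iv)^{\kappa-j})$ of real $v$ has only simple zeros. It has at most one zero for $j=2$ and at most two for $j=3$, because the argument ranges over an open interval of length $(j-\kappa)\pi$.

By Rolle's theorem, a nonzero function $k_0+k_1v+\operatorname{Re}(A(1+iv)^\kappa)$ has at most three zeros, counted with multiplicity. We can therefore choose the four real coefficients so that
$$g(v)=v^2+k_0+k_1v+\operatorname{Re}(A(1+iv)^\kappa)$$
has zeros of multiplicity at least two at both support points of $V_\ell$. Necessarily $A\ne0$.

The function $g$ tends to $+\infty$ at both ends. If it were negative somewhere, it would have at least six zeros, and $g'''$ would have at least three. This is impossible, so $g\ge0$. From $Eg(V)\ge0=Eg(V_\ell)$ we get $\operatorname{Var}V\ge\operatorname{Var}V_\ell$. Thus $|z|\le|z_\ell|$, and $z\in\mathcal D$.

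For $q\ge3$, the sphere carrying $U$ is connected. Its subset $\{|\arg z(u)|<\theta_0\}$ is open. The subset contains a vector proportional to $(1,-1,0,\dots,0)$, whose root is real. It is also closed, because $z(u)\in\mathcal D$ on it and $z(u)$ never vanishes. Hence $z(U)\in\mathcal D$ always.

**Step 5: the inequality.** It remains to prove $\operatorname{Re}\bar F(xz)\ge\bar F(x\tau)$ on $\mathcal D$. The left side is harmonic, and continuous up to the boundary. By symmetry it suffices to show that it is nondecreasing along the curve
$$z=\tau(\cos k\theta)^{1/k}e^{i\theta},\qquad 0\le\theta<\theta_0 .$$
On this curve, $dz/d\theta=ize^{ik\theta}/\cos k\theta$. Student's density is proportional to $(1+y^2/d)^{-q/2}$. The derivative of $\operatorname{Re}\bar F(xz)$ is therefore a positive multiple of $\sin\psi$, where
$$\psi=(k+1)\theta-\frac q2\arg(1+x^2z^2/d).$$
Clearly $\psi\le(k+1)\theta_0<\pi$. We show that $\psi\ge0$.

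Since $k>1$, we have $\cos k\theta\le\cos^k\theta$, and so $|z|\le\tau\cos\theta$. The quantity $\arg(1+ye^{2i\theta})$ increases with $y\ge0$. With $\gamma=\tau x/\sqrt d$, this gives
$$\arg(1+x^2z^2/d)\le\arg\Big(1+\frac{\gamma^2}{(1-i\tan\theta)^2}\Big)=2\theta-\arctan(\tan\theta+\gamma)-\arctan(\tan\theta-\gamma).$$
By convexity of the reciprocal,
$$\frac1{1+(y+\gamma)^2}+\frac1{1+(y-\gamma)^2}\ge\frac2{1+y^2+\gamma^2}\ge\frac2{(1+y^2)(1+\gamma^2)}.$$
Integrating over $0\le y\le\tan\theta$ shows that the two arctangents sum to at least $2\theta/(1+\gamma^2)$. Hence
$$\psi\ge\theta\Big(k+1-\frac{q\gamma^2}{1+\gamma^2}\Big)=\theta\Big(\frac2\varepsilon-K(\tau x)\Big)\ge0 .$$
Together with (1), this proves (2). ∎

## S.5 Proofs of Theorem 2.1 and Remark 2.3

By Lemma 2.1, $t_\rho\to_dt(X)$, and the limit has a continuous distribution. Part (a) follows from Lemma 2.3. Inequality (3) follows from Lemmas 2.2 and 2.4.

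**The side condition in (b).** Put $u=2(\kappa-1)/\kappa\in(0,1)$. Then $\tau=\tan(\pi u/4)\le u<1$. So $K(\tau x)\le K$, and the condition holds when $\varepsilon\le2/K$.

In general, the condition reads $\tau^2x^2(q\varepsilon-2)\le2d$. With $u_q=(q-2)/(q-1)$, one has $q\varepsilon-2=2d(u_q-u)/(2-u)$. Since $u^2(u_q-u)\le4u_q^3/27$, the condition holds for every $\kappa$ if $q=2$, or if
$$x^2\le\frac{27}4\Big(\frac{q-1}{q-2}\Big)^3 .$$
Let $\alpha\ge0.05$. For $q=3,4,5$ we have $x^2\le18.6,\ 10.2,\ 7.8$, against the bounds $54,\ 22.7,\ 16$. For $q\ge6$ we have $x^2\le6.61<27/4$. The same criterion covers the values $q=8$ and $x=3.12$ in Section 4.

**Part (c).** By Step 1 of Section S.3, $f(y)/\bar F(y)\ge dy/(d+y^2)$. Also $\tau^2\le u^2\le1-\varepsilon$. Integrating from $\tau x$ to $x$,
$$\frac{\bar F(\tau x)}{\bar F(x)}\ge\Big(\frac{d+x^2}{d+\tau^2x^2}\Big)^{d/2}\ge\Big(1-\frac{\varepsilon K}q\Big)^{-d/2}.$$
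If $\varepsilon=2/K<1$, then $q>2$, and the last expression equals $(1-2/q)^{-(q-1)/2}\ge e$. The right side of (3) is therefore at least $e\alpha/\kappa>1.35\alpha$. ∎

**Remark 2.3.** Write the standardized density of observation $j$ as $f_0+\Delta_j$. By (S.7), $\Delta_j$ is $O(\varepsilon)$ in $L^1$, and its even part is $O(\varepsilon^2)$. Expand the product as in Step 3 of Section S.3. The rejection probability then differs by $O_q(\varepsilon^2)$ from that for symmetric observations with the same scales, uniformly in the scales.

In the symmetric case, condition on the mixing variances $V^{(j)}$ of the standardized observations. By (BS), the conditional rejection probability is at most $\alpha$. Suppose observation 1 has the largest scale, and consider the event
$$V^{(1)}\ge C_2,\qquad V^{(j)}\le2\quad(j\ge2).$$
When one variance dominates all others, $|t|$ tends in probability to $1<x$. So for large $C_2=C_2(q,\alpha)$, the conditional rejection probability on this event is at most $\alpha/2$.

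The event has probability at least $c(q,\alpha)\varepsilon$ for small $\varepsilon$. This follows from the jump estimate in Step 2 of Section S.3, and from $V^{(j)}\to_p1$ as $\varepsilon\to0$. The rejection probability is thus at most $\alpha-c(q,\alpha)\alpha\varepsilon/2+O_q(\varepsilon^2)$, which is at most $\alpha$ for small $\varepsilon$. ∎
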